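# The Parameter Cost of Contraction in TD Learning with a Frozen Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent guarantees for temporal-difference (TD) learning replace linearity of the value-function approximator by two conditions: the update contracts while the target is frozen, and its sensitivity to the target stays below the contraction slack. We determine how many parameters these conditions cost. Take an $n$-state chain with uniform stationary law and discount factor $\gamma$. One approximator must represent, to a fixed accuracy, the value functions of all rewards in $[0,1]^n$ of total mass at most $m\ll n$. Linear approximators need $\Theta(n)$ parameters, and unrestricted ones need $O(m)$. We prove that contraction alone costs $\Theta(\sqrt{nm})$ on every such chain. With the slack condition, the cost on chains with holding probabilities at least $3/4$ is $\Theta(\sqrt{nm}+\gamma n)$, which for a fixed discount is within a constant factor of a lookup table. TD itself does not need this many parameters. We construct an approximator with $O(\sqrt{nm})$ parameters on which sampled TD with a target network reaches the prescribed accuracy at any fixed discount.

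**Index Terms:** Reinforcement learning, target networks, nonlinear function approximation, lower bounds, count-min sketch

## 1. Introduction

On-policy TD learning converges with linear approximation and can diverge with nonlinear approximation [2]. Global nonlinear guarantees commonly use very wide networks [3], although a main reason to leave the linear class is to represent more value functions with fewer parameters.

A second line of work places conditions on the update instead of the architecture. Asadi et al. [4] require the frozen-target loss to be strongly convex, with a modulus exceeding its sensitivity to the target. Van der Werf, Rozada and Marques [1] express this as a contraction condition and obtain a finite-time bound for sampled updates and every target-update period. For nonlinear approximators, they take the condition as a hypothesis.

This leaves open *how much smaller than a linear approximator a contractive one can be*. We answer this for sparse nonnegative rewards, such as goal-reaching tasks, where unrestricted nonlinear models are far smaller than linear ones. Our contributions are:

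**C1)** Lower bounds on the number of parameters of any approximator that satisfies the hypotheses of [1], with and without the slack condition.

**C2)** A construction that matches these bounds without logarithmic factors, together with a TD error bound for it in a regime where the slack condition cannot hold.

Earlier work is compared with these results in Section 2.3.

## 2. Parameter counts for contractive approximators

**Notation and scheme.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^\pm=\max(\pm x,0)$ entrywise. Let $P$ be a doubly stochastic $n\times n$ matrix, so that $\|P\|=1$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. For an integer $1\le m\le n$, define
$$\mathcal R_m=\{r\in[0,1]^n:\|r\|_1\le m\},\qquad V_r=(I-\gamma P)^{-1}r .$$
Since $P$ maps the convex set $\mathcal R_m$ into itself, $V_r\in H\mathcal R_m$ and $\|V_r\|\le H\sqrt m$.

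Given a sampled update $\hat T_\theta(w;\xi)$ on $\mathbb R^d$ with mean $T_\theta(w)$, the frozen-target scheme draws i.i.d. samples $\xi_{t,k}$ and sets
$$w_{t,0}=\theta_t,\qquad w_{t,k+1}=\hat T_{\theta_t}(w_{t,k};\xi_{t,k}),\qquad \theta_{t+1}=w_{t,K}.$$

**Assumptions.** The following hypotheses are those of [1].

**Assumption 1 (Contraction).** For some $q\in[0,1)$ and $L_\theta\ge0$, and all $w,w',\theta,\theta'$,
$$\|T_\theta(w)-T_\theta(w')\|\le q\|w-w'\|,\qquad \|T_\theta(w)-T_{\theta'}(w)\|\le L_\theta\|\theta-\theta'\| .$$

**Assumption 2 (Noise envelope).** For some $\kappa_0,\kappa_w,\kappa_\theta\ge 0$ and all $w,\theta$,
$$\big(\mathbb E\|\hat T_\theta(w;\xi)-T_\theta(w)\|^2\big)^{1/2}\le\kappa_0+\kappa_w\|w\|+\kappa_\theta\|\theta\| .$$

We call $L_\theta<1-q$ the *slack condition*. It gives a unique solution of $T_{\theta^\star}(\theta^\star)=\theta^\star$. Theorem 1 of [1] requires $(q^2+\kappa_w^2)^{1/2}+(L_\theta^2+\kappa_\theta^2)^{1/2}<1$. This implies the slack condition, and follows from it when each update averages a large enough mini-batch.

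### 2.1. Specialization to nonlinear TD learning

An *approximator with $d$ parameters* is a pair of $C^1$ maps $u,g:\mathbb R^d\to\mathbb R^n$. In state $s$ it predicts
$$v(s,\zeta;w)=u_s(w)+\zeta g_s(w),$$
where $\zeta$ is a fresh fair sign. The sign can be drawn by the learner or regarded as an irrelevant bit of the state. Deterministic approximators are the case $g=0$, and our lower bounds include them. The approximator may depend on $P$ and $\gamma$, but not on the reward.

For $s$ uniform and $s'\sim P(s,\cdot)$, the TD update with step size $\alpha$ is
$$\hat T_\theta(w;\xi)=w+\alpha\,[r_s+\gamma v(s',\zeta';\theta)-v(s,\zeta;w)]\,\nabla_wv(s,\zeta;w).$$
Put $F(w;y)=\|u(w)-y\|^2+\|g(w)\|^2$ and $y_r(\theta)=r+\gamma Pu(\theta)$, and let $J$ be the Jacobian of $u$. Taking expectations gives
$$T_\theta(w)=w-\frac{\alpha}{2n}\nabla_wF(w;y_r(\theta)),\tag{1}$$
$$T_\theta(w)-T_{\theta'}(w)=\frac{\alpha\gamma}{n}J(w)^\top P\,[u(\theta)-u(\theta')].\tag{2}$$

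We measure accuracy by $\operatorname{err}_r(w)=\sqrt{F(w;V_r)/m}$, which also charges for the random part of the prediction. The approximator is *$\epsilon$-expressive* if every $r\in\mathcal R_m$ admits a $w$ with $\operatorname{err}_r(w)\le\epsilon$. It *satisfies* an assumption if the assumption holds for all $r\in\mathcal R_m$ with a common step size and common constants.

Without assumptions, $O(H^2m/\epsilon^2)$ parameters suffice. Entries of $V_r$ below $\epsilon^2/H$ contribute at most $\epsilon^2m$ to $\|V_r\|^2$. At most $H^2m/\epsilon^2$ entries remain, and each can be fitted by a smooth bump with adjustable position and height.

### 2.2. Main results

**Theorem 1 (Lower bounds).** *Let $\epsilon>0$, $\gamma\le1-4\epsilon$ and $m\le2^{-20}\epsilon^4n$. Every $\epsilon$-expressive approximator satisfying Assumption 1 obeys:*

*(a)* $d\ge2^{-18}\epsilon^5\sqrt{nm}$.

*(b)* $d\ge\epsilon(1-q)n/4$.

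*(c) If $P+P^\top\succeq2\lambda I$ with $\lambda>0$, then $dL_\theta\ge\epsilon\gamma\lambda(1-q)n$. In particular, the slack condition forces $d>\epsilon\gamma\lambda n$.*

*(d) If $u$ is affine, then $d\ge\epsilon n$.*

**Theorem 2 (Construction).** *Let $\epsilon,\gamma\in(0,1)$. There is a constant $C$, polynomial in $H/\epsilon$, such that the following holds for all $m\le n$.*

*(a) There is a smooth approximator with $d\le C\sqrt{nm}$ that, for every doubly stochastic $P$, is $\epsilon$-expressive and satisfies Assumptions 1 and 2 for all small $\alpha$. If $\alpha$ is small enough and $\alpha K$ is large enough, sampled TD started at $\theta_0=0$ satisfies*
$$\big(\mathbb E\operatorname{err}_r(\theta_t)^2\big)^{1/2}\le\epsilon+\gamma^t\operatorname{err}_r(\theta_0)\qquad\text{for all } r\in\mathcal R_m,\ t\ge0.\tag{3}$$

*(b) There is a smooth approximator with $d\le C(\sqrt{nm}+\gamma n)$ that, for every doubly stochastic $P$ and all small $\alpha$, satisfies Assumptions 1 and 2 and the slack condition. Its fixed point has $\operatorname{err}_r(\theta^\star)\le\epsilon$ for all $r\in\mathcal R_m$.*

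If $P_{ss}\ge3/4$ for all $s$, Theorem 1(c) applies with $\lambda=1/2$. In the range of Theorem 1, the smallest $\epsilon$-expressive approximators therefore have the following sizes, with constants depending only on $\epsilon$.

| Requirement | Parameters |
|---|---|
| None | $O(m)$ |
| Assumption 1 | $\Theta(\sqrt{nm})$ |
| Assumption 1 and slack, when $P_{ss}\ge3/4$ | $\Theta(\sqrt{nm}+\gamma n)$ |
| Linear | $\Theta(n)$ |

**Proof of Theorem 1.** Step 1 extracts a family of convex losses indexed by sets of goal states. Step 2 shows that a small move of a random parameter towards a good parameter for a set $S$ must reveal a constant fraction of $S$. Step 3 shows that the move carries too little information unless $d$ is large. Step 4 proves (b)–(d). Throughout, $S$ is a uniformly random $m$-element subset of $\{1,\dots,n\}$. Note that $\epsilon\le1/4$.

*Step 1: Reduction to convex losses.* Set $\mu=n(1-q)/\alpha$ and $M=n(1+q)/\alpha$. By (1) and Assumption 1, each $\frac12F(\cdot\,;y_r(\theta))$ is $\mu$-strongly convex with an $M$-Lipschitz gradient.

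Choose $\theta^\circ$ with $\operatorname{err}_0(\theta^\circ)\le\epsilon$. Then $y^\circ=\gamma Pu(\theta^\circ)$ has norm at most $\epsilon\sqrt m$. Write $\tilde u=u-y^\circ$ and $\Phi=F(\cdot\,;y^\circ)\ge\|\tilde u\|^2$. The convexity and smoothness just noted apply to
$$F_A:=F(\cdot\,;y^\circ+\mathbf 1_A)=\Phi-2\sum_{i\in A}\tilde u_i+|A|,\qquad 0\le|A|\le m .$$

Let $V=V_{\mathbf 1_S}$, so that $\mathbf 1_S=V-\gamma PV$. We have $(1-\gamma^2)V-\mathbf 1_S=\gamma(PV-\gamma V)$ and
$$\|PV-\gamma V\|^2-\|V-\gamma PV\|^2=(1-\gamma^2)(\|PV\|^2-\|V\|^2)\le0 .$$
Hence $\|(1-\gamma^2)V-\mathbf 1_S\|\le\gamma\sqrt m$. Choose a parameter $p_S$ with error at most $\epsilon$ for the reward $(1-\gamma^2)\mathbf 1_S$. Since $\sqrt F$ is 1-Lipschitz in $y$,
$$\sqrt{F_S(p_S)}\le(\gamma+2\epsilon)\sqrt m\le(1-2\epsilon)\sqrt m .$$
Consequently,
$$F_S(p_S)\le(1-2\epsilon)m,\qquad\Phi(p_S)\le4m.\tag{4}$$

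*Step 2: A small move reveals many goals.* Let $\beta=d/(\epsilon m)$. Draw $X$, independently of $S$, from the density $\nu\propto e^{-\beta\Phi}$. Set
$$\eta=2^9\epsilon^{-2}\sqrt{m/n}\le\tfrac12,\qquad Y=(1-\eta)X+\eta p_S .$$
Integration by parts gives $\mathbb E\langle\nabla\Phi(X),X-p\rangle=d/\beta=\epsilon m$ for every fixed $p$. With convexity and (4), this yields
$$\mathbb E\Phi(X)\le5m,\qquad \mathbb E\Phi(X)-\eta\epsilon m\le\mathbb E\Phi(Y)\le5m.\tag{5}$$
As $\Phi\ge0$, the gap $G=(1-\eta)\Phi(X)+\eta\Phi(p_S)-\Phi(Y)$ satisfies $\mathbb EG\le\eta(\mathbb E\Phi(p_S)+\epsilon m)$.

Define $z_i=[\tilde u_i(Y)-(1-\eta)\tilde u_i(X)]/\eta$. For every $A\subseteq S$, convexity of $F_A$ on the segment from $X$ to $p_S$ gives
$$2\eta\sum_{i\in A}(\tilde u_i(p_S)-z_i)\le G .$$
This holds pointwise, so we may take $A$ to consist of the indices with a positive summand. By (4),
$$2\sum_{i\in S}\min\{\tilde u_i(p_S),z_i\}\ \ge\ 2\sum_{i\in S}\tilde u_i(p_S)-\frac G\eta\ \ge\ \Phi(p_S)+2\epsilon m-\frac G\eta .$$
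The sum of minima therefore has expectation at least $\epsilon m/2$.

Let $N$ count the $i\in S$ with $z_i\ge\epsilon/4$. Since $\|\tilde u(p_S)\|\le2\sqrt m$, the same sum is at most $\epsilon m/4+2\sqrt{Nm}$. Thus $\mathbb E\sqrt N\ge\epsilon\sqrt m/8$, and
$$\mathbb EN\ge\epsilon^2m/64.\tag{6}$$

*Step 3: The move carries little information.* Let $W(w)=\{i:|\tilde u_i(w)|\ge\eta\epsilon/8\}$. Then
$$N\le|S\cap W(X)|+|S\cap W(Y)| .$$
Also $|W(w)|\le64\Phi(w)/(\eta\epsilon)^2$. By (5), both $\mathbb E|W(X)|$ and $\mathbb E|W(Y)|$ are at most $320m/(\eta\epsilon)^2$. Independence gives $\mathbb E|S\cap W(X)|=(m/n)\,\mathbb E|W(X)|$.

Given $S$, the density of $Y$ at $x'=(1-\eta)x+\eta p_S$, divided by $\nu(x')$, equals
$$(1-\eta)^{-d}e^{\beta(\Phi(x')-\Phi(x))}\le e^{2\eta d+4\beta\eta m}\le e^{5\eta d/\epsilon}.$$
For any fixed set $W$,
$$\mathbb E\,e^{|S\cap W|}=\sum_{A\subseteq W}(e-1)^{|A|}\Pr(A\subseteq S)\le\Big(1+\frac{2m}n\Big)^{|W|}\le e^{2m|W|/n}.$$
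Changing measure from $Y$ to $X$ therefore gives
$$\mathbb E\exp\big(|S\cap W(Y)|-2m|W(Y)|/n\big)\le e^{5\eta d/\epsilon}.$$
Jensen's inequality and (6) now imply
$$\frac{\epsilon^2m}{64}\le\frac{5\eta d}{\epsilon}+\frac{960\,m^2}{n\eta^2\epsilon^2}\le\frac{5\eta d}{\epsilon}+\frac{\epsilon^2m}{256}.$$
Hence $d\ge2^{-9}\epsilon^3m/\eta$, which is (a).

*Step 4: The remaining bounds.* Let $\bar r=(m/n)\mathbf 1\in\mathcal R_m$, $\chi=\mathbf 1_S-\bar r$ and $\bar F=F(\cdot\,;y^\circ+\bar r)$. Then
$$\mathbb E\chi=0,\qquad\mathbb E\chi\chi^\top\preceq\frac mnI,\qquad\|\chi\|^2=m\Big(1-\frac mn\Big)\ge(1-\epsilon)m,$$
and $F_S=\bar F-2\langle\tilde u-\bar r,\chi\rangle+\|\chi\|^2$.

For $\sigma\ge0$ write $f^\sigma(w)=\mathbb Ef(w+\sigma Z)$, where $Z$ is standard Gaussian. This is defined for all the functions above, since they grow at most quadratically. Let $\bar w$ minimize $\bar F^\sigma$, let $B=\bar F^\sigma(\bar w)\ge0$, and let $J_\sigma$ be the Jacobian of $u^\sigma$ at $\bar w$. Strong convexity, smoothness and (4) give
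$$F_S^\sigma(\bar w)-\|J_\sigma^\top\chi\|^2/\mu\le\min F_S^\sigma\le(1-2\epsilon)m+M\sigma^2d .$$
Averaging over $S$, we obtain
$$B+\epsilon m-M\sigma^2d\le\frac{m}{n\mu}\|J_\sigma\|_F^2.\tag{7}$$

For (b), take $\sigma^2=\epsilon m/(2Md)$. Since $\sigma J_\sigma=\mathbb E[(\tilde u(\bar w+\sigma Z)-\bar r)Z^\top]$, Bessel's inequality gives $\sigma^2\|J_\sigma\|_F^2\le B$. Then (7) forces $n\mu\sigma^2<m$. Thus $d>\epsilon n\mu/(2M)\ge\epsilon(1-q)n/4$.

For (c), take $\sigma=0$, so that $J_0=J(\bar w)$ and $\|J_0\|_F^2\ge\epsilon n\mu$. Set $w=\theta'=\bar w$ in (2) and differentiate in $\theta$. This gives $\|J_0^\top PJ_0\|\le nL_\theta/(\alpha\gamma)$, so
$$\lambda\epsilon n\mu\le\operatorname{tr}(J_0^\top PJ_0)\le dnL_\theta/(\alpha\gamma).$$
Substituting the value of $\mu$ proves (c).

For (d), let $\Pi$ project onto the orthogonal complement of the range of $J$. Then $\Pi u$ is constant, so
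$$(1-2\epsilon)m\ge\mathbb EF_S(p_S)\ge\mathbb E\|\Pi\chi\|^2\ge(1-\epsilon)m-dm/n .\qquad\blacksquare$$

**Proof of Theorem 2.** Each state will predict the minimum of a few parameters, as in a count-min sketch [5]. A minimum is concave, so its correlation with a nonnegative target enters the loss as a convex term. Step 1 bounds the squared norm of the predictions by a convex function, and Step 2 uses $g$ to make up the difference. Step 3 shows that regression onto this model is almost nonexpansive towards $V_r$. Step 4 treats sampling.

Fix $D=\lceil(54H^4/\epsilon^2)^2\rceil$ and an integer $d_0\ge4D^{5/2}\sqrt{nm}$. Put
$$a=\frac1{D-2},\qquad b=\frac{16D^2n}{d_0^2}\le\frac1{D^3m},\qquad\ell=\Big\lceil\frac{nD}{d_0}\Big\rceil .$$

*Step 1: Assigning parameters to states.* We find $d\le2d_0$ and nonempty sets $\Gamma(1),\dots,\Gamma(n)\subseteq\{1,\dots,d\}$ of size at most $D$, such that each index lies in at most $\ell$ sets and
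$$\#\{s:\Gamma(s)\subseteq U\}\le a|U|+b|U|^2\qquad\text{for all }U.\tag{8}$$

Form each $\Gamma(s)$ from $D$ independent uniform draws from $\{1,\dots,d_0\}$. Fix a set $A$ of $h\ge1$ states, let $\Gamma(A)=\bigcup_{s\in A}\Gamma(s)$, and put $x=\sqrt{h/n}/(4D)$. Expose the $Dh$ draws in order. Call a draw *wasted* if it repeats a value at a time when fewer than $xd_0$ distinct values have appeared. Each draw is wasted with conditional probability at most $x$.

If $|\Gamma(A)|<\min\{(D-2)h,\,xd_0\}$, then at least $2h$ draws are wasted. The probability that this happens for some $A$ is at most
$$\sum_{h\ge1}\binom nh\binom{Dh}{2h}\Big(\frac h{16D^2n}\Big)^h\le\sum_{h\ge1}\Big(\frac{e^3}{64}\Big)^h<1 .$$
So some outcome has $|A|\le\max\{a|\Gamma(A)|,\,b|\Gamma(A)|^2\}$ for all $A$.

Now replace each index used by $h$ sets with $\lceil h/\ell\rceil$ copies, each used by at most $\ell$ of those sets. No $|\Gamma(A)|$ decreases, and at most $d_0+nD/\ell\le2d_0$ indices result. This proves (8).

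Let $[w]$ be the projection of $w$ onto the box $[0,H]^d$, and define
$$c_s(w)=\min_{j\in\Gamma(s)}[w]_j .$$
The map $c$ is $\sqrt\ell$-Lipschitz. Apply (8) to $U_\tau=\{j:[w]_j>\tau\}$ and use $\tau|U_\tau|\le\int_0^\tau|U_{\tau'}|\,d\tau'$. This gives
$$\|c(w)\|^2\le\int_0^\infty2\tau\,\big(a|U_\tau|+b|U_\tau|^2\big)\,d\tau\le a\|[w]\|^2+b\|[w]\|_1^2.\tag{9}$$

*Step 2: The approximator.* Let $\psi(\tau)=\tau^2$ on $[0,dH]$, continued along its tangent line for $\tau>dH$. Define
$$\Psi(w)=a\|w\|^2+b\,\psi(\|w^+\|_1)+2nH\|w^-\|_1,$$
$$F^0(w;y)=\Psi(w)-2\langle y,c(w)\rangle+\|y\|^2 .$$
By (9), $\Psi(w)\ge\Psi([w])\ge\|c(w)\|^2$. For each $s$, the function
$$\|w^-\|_1-c_s(w)=\max\Big\{\|w^-\|_1-H,\ \max_{j\in\Gamma(s)}\Big(\sum_{j'\ne j}w_{j'}^--w_j\Big)\Big\}$$
is convex. For $y\in[0,H]^n$ we have $y\ge0$ and $\|y\|_1\le nH$. Hence $F^0(w;y)-a\|w\|^2$ is convex in $w$. It is also Lipschitz, uniformly over such $y$.

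Let $\varphi$ be a smooth even probability density supported in a ball of radius $\delta\le1$, to be fixed in Step 3. The approximator is
$$u=c*\varphi,\qquad g_s=n^{-1/2}\big(\Psi*\varphi+\delta-\|u\|^2\big)^{1/2}\quad\text{for all } s.$$
By Jensen's inequality the radicand is at least $\delta$, so $g$ is smooth. The radicand is also at least $a\|w\|^2-nH^2$, and its gradient is $O(1+\|w\|)$. Thus $g$ is Lipschitz. Since $u$ is $\sqrt\ell$-Lipschitz, Assumption 2 holds with constants proportional to $\alpha$.

By construction, $F(\cdot\,;y)=F^0(\cdot\,;y)*\varphi+\delta$. Hence $\frac12F(\cdot\,;y)$ is $a$-strongly convex with a bounded Hessian, uniformly over $y\in[0,H]^n$. Every target $y_r(\theta)$ lies in this box, because $u(\theta)$ does and $1+\gamma H=H$. By (1) and (2), Assumption 1 holds for small $\alpha$ with
$$q=1-\alpha a/n,\qquad L_\theta=\alpha\gamma\ell/n.\tag{10}$$

*Step 3: Regression is almost nonexpansive.* Fix $y\in[0,H]^n$ and $V\in H\mathcal R_m$. Let $w$ be the unique minimizer of $F^0(\cdot\,;y)$, and write $c=c(w)$. Projection onto the box does not increase $F^0$, so $w\in[0,H]^d$.

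Comparing $w$ with $(1-\tau)w$ as $\tau\downarrow0$ gives $\Psi(w)\le\langle y,c\rangle\le\|y\|\sqrt{\Psi(w)}$. Therefore
$$\max\{\|c\|^2,\ b\|w\|_1^2\}\le\Psi(w)\le\|y\|^2.\tag{11}$$

Next, let $x_s=V_s$ if $c_s<H$, and $x_s=0$ otherwise. Consider the competitor
$$w_j'=\max\Big\{w_j,\ \max_{s:\,j\in\Gamma(s)}(c_s+\tau x_s)\Big\}.$$
For small $\tau>0$ it lies in the box and satisfies $c(w')\ge c+\tau x$. Since $w_j\ge c_s$ whenever $j\in\Gamma(s)$,
$$\|w'\|^2-\|w\|^2\le D\big(\|c+\tau x\|^2-\|c\|^2\big),\qquad\|w'\|_1-\|w\|_1\le\tau D\|x\|_1 .$$
Expanding $F^0(w';y)\ge F^0(w;y)$ to first order in $\tau$ gives
$$\langle y,x\rangle\le aD\langle c,x\rangle+bD\|w\|_1\|x\|_1 .$$

States with $c_s=H$ have $y_s-c_s\le0$. Using (11), $aD-1\le2/\sqrt D$ and $b\le1/(D^3m)$, we get
$$\langle y-c,V\rangle\le\langle y-c,x\rangle\le\big[(aD-1)H\sqrt m+\sqrt b\,DHm\big]\|y\|\le3H\sqrt{m/D}\,\|y\| .$$
Combine this with (11), the bound $\|y\|\le\|y-V\|+H\sqrt m$, and the choice of $D$:
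$$F^0(w;V)\le\|y-V\|^2+6H\sqrt{m/D}\,\|y\|\le\Big(\|y-V\|+\frac{\epsilon\sqrt m}{3H}\Big)^2 .$$

Let $w_y$ minimize the smooth loss $F(\cdot\,;y)$. We have $|F-F^0|=O(\delta)$ uniformly on $\mathbb R^d\times[0,H]^n$, so strong convexity gives $\|w_y-w\|=O(\sqrt\delta)$ uniformly in $y$. We can therefore fix $\delta$, independently of $P$ and $r$, so that
$$\operatorname{err}_r(w_y)\le\frac{\|y-V_r\|}{\sqrt m}+\frac{2\epsilon}{3H}\qquad\text{for all }y\in[0,H]^n .$$
Taking $y=V_r$ proves expressiveness. Taking $y=y_r(\theta)$, for which $y-V_r=\gamma P(u(\theta)-V_r)$, gives
$$\operatorname{err}_r(w_{y_r(\theta)})\le\gamma\operatorname{err}_r(\theta)+\frac{2\epsilon}{3H}.\tag{12}$$

*Step 4: Sampled updates.* Below, $C'$ denotes constants independent of $\alpha,K,t,P$ and $r$. The minimizers $w_y$ have norm at most some $R<\infty$. Condition on $\theta_t$ and put
$$\Delta_k=\mathbb E\big[\|w_{t,k}-w_{y_r(\theta_t)}\|^2\,\big|\,\theta_t\big].$$
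The sampling error is centered, so (10) and Assumption 2 give
$$\Delta_{k+1}\le(1-\alpha a/n)^2\Delta_k+C'\alpha^2(1+\|\theta_t\|^2+\Delta_k).$$
For small $\alpha$, the total coefficient of $\Delta_k$ is at most $1-\alpha a/n$. It follows that
$$\Delta_K\le\omega^2(1+\|\theta_t\|)^2,\qquad\omega^2=C'\big(e^{-\alpha aK/n}+\alpha\big).$$

If $\omega\le1/2$, Minkowski's inequality and induction give $(\mathbb E\|\theta_t\|^2)^{1/2}\le2R+1$. Hence $\theta_{t+1}$ is within $\omega(2R+2)$ of $w_{y_r(\theta_t)}$ in root mean square. The function $\operatorname{err}_r$ is Lipschitz because $u$ and $g$ are. For small enough $\omega$, (12) thus yields
$$\big(\mathbb E\operatorname{err}_r(\theta_{t+1})^2\big)^{1/2}\le\gamma\big(\mathbb E\operatorname{err}_r(\theta_t)^2\big)^{1/2}+\epsilon/H .$$
Iterating gives (3). Taking the smallest admissible $d_0$ proves (a).

For (b), suppose first that $\gamma\le1/(2D)$, and require in addition $d_0\ge2D^2\gamma n$. Then $\gamma\ell\le1/D<a$, so (10) gives the slack condition. Since $\theta^\star=w_{y_r(\theta^\star)}$, (12) gives $\operatorname{err}_r(\theta^\star)\le\epsilon$.

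If $\gamma>1/(2D)$, use the table $u(w)=w$, $g=0$. It has $d=n<2D\gamma n$, $q=1-\alpha/n$, $L_\theta=\alpha\gamma/n$ and $\theta^\star=V_r$. $\blacksquare$

### 2.3. Discussion

Theorem 1(c) limits the reach of [1, Thm. 1]. For fixed $\gamma$, $\lambda$ and $\epsilon$, every expressive approximator covered by that theorem has $\Omega(n)$ parameters, even when $m=1$. The same holds for the gradient-based result of [4] applied to the on-policy squared TD loss, since its hypotheses imply Assumption 1 and the slack condition for small $\alpha$.

Theorem 2(a) shows that a guarantee without the slack condition can reach $O(\sqrt{nm})$ parameters. Theorem 1(a) shows that no TD guarantee retaining Assumption 1 can go lower. By Theorem 1(b), the saving also slows the inner contraction, because $1/(1-q)=\Omega(n/d)$. Inequality (12) follows Gordon's strategy of composing the Bellman operator with a nonexpansive fitting step [6]. Here the norm is Euclidean, and nonexpansiveness is needed only approximately and only towards $V_r$.

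Theorem 1(d) is the classical orthogonality argument for linear approximation [7], included for comparison. The closest precedent we know for Theorem 1(a) is due to Feldman, Guzmán and Vempala [8], who derive dimension lower bounds for convex relaxations from statistical-query algorithms. Their algorithm for general bounded convex losses uses $O(d^2)$ queries of tolerance $\Omega(1/d)$ at constant accuracy. A rough count of the targets that each query eliminates suggests $d\gtrsim n^{1/4}$ by that route when $m=1$.

Testing convex functions on a distribution moved towards a minimizer is an idea from bandit convex optimization [9, 10]. The estimate $d/\beta$ for Gibbs measures is standard [11]. Our argument applies convexity to all subsets of the goals at once, which gives the optimal exponent in both $n$ and $m$.

The minimum decoder comes from [5], and Step 1 of the construction adapts the usual random-expander calculation of sparse recovery [12]. Sketches have been used to compress the inputs of neural networks [13] and the features of linear TD [14]. In our construction, gradients pass through the nonlinear decoder, and its concavity makes the update contract.

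The results have three limitations.

- They concern the semi-gradient update on chains with uniform stationary law.
- The construction uses nonnegative rewards and the random sign. We do not prove the upper bounds for signed rewards or for $g=0$.
- The constants are large, and the thresholds on $\alpha$ and $\alpha K$ in (3) depend on $n$ and are not optimized. As with a fixed feature matrix, the sets $\Gamma(s)$ are not counted as trainable parameters.

## 3. Example

A small model shows where the square root comes from. Arrange $n=p^2$ states in a grid. Give each row a parameter $x_i\ge0$ and each column a parameter $z_j\ge0$, and predict $c_{ij}=\min(x_i,z_j)$. Then
$$\|c\|^2\le\sum_{i,j}x_iz_j\le\tfrac14(\|x\|_1+\|z\|_1)^2=:\Psi .$$
The loss $\Psi-2\langle y,c\rangle+\|y\|^2$ is convex on the nonnegative orthant for every $y\ge0$. If $y$ is the indicator of a cell $(i,j)$, the loss vanishes when $x_i=z_j=1$ and all other parameters are zero. Thus $2\sqrt n$ parameters fit $n$ orthogonal targets exactly.

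On a cube with $n=p^3$ states, the minimum of three parameters is still concave and uses only $3n^{1/3}$ parameters. However, the average of the $n$ single-goal parameter vectors has all entries equal to $1/p$, so $\|c\|^2=p$ there. A convex $\Psi$ equal to 1 at the single-goal vectors is at most 1 at their average, and so cannot dominate $\|c\|^2$. Theorem 1(a) shows that no other architecture gets below the square root under Assumption 1.

## 4. Conclusion

For nonnegative rewards of mass $m$ on $n$ states, a contractive frozen-target TD update costs $\Theta(\sqrt{nm})$ parameters. On chains with large holding probabilities, the slack condition raises this to $\Theta(\sqrt{nm}+\gamma n)$, which removes the advantage of nonlinearity at any fixed discount. A smoothed count-min sketch attains the smaller count, and sampled TD with a target network learns with it at rate $\gamma$ per target update, down to the prescribed accuracy.
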